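\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs,enumerate}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\iter}{\operatorname{it}}
\newcommand{\Ot}{\widetilde{O}}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\begin{document}
\title{A Cap-Volume Characterization of Iterations and Memory in Robustly Complete Temporal Logic Control with Convex Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robustly complete synthesis method must find a controller for additive disturbances in a set $D$ whenever one exists for the $\gamma$-enlargement of $D$. In dimension $n$, the specification-guided method of Li, Sun, and Liu uses $O(\gamma^{-n})$ stored cells and $O(\gamma^{-n})$ passes of each fixed-point loop. This paper determines how far these bounds can be lowered, for fixed $n\ge2$, automata of fixed size, and \emph{every} compact convex $D$ that is small relative to the state space, including flat sets. The answer is given by two numbers $N$ and $M$ computed from the caps of the enlarged set. The worst-case number of passes is $\Theta(N)$. If the model can be evaluated at the current state, then, up to polylogarithmic factors, winning sets and safety controllers take $M$ bits in the worst case, and linear temporal logic controllers whose only run-time memory is the automaton state take $N$ bits. The upper bounds hold for arbitrary dynamics. The lower bounds are attained by Lipschitz systems with finite input sets and reachability or invariance specifications. For Lipschitz dynamics and labels that can be sampled, winning sets can also be computed in working memory $M$, up to polylogarithmic factors. For any fixed polytope other than a point, $M=\Theta(\gamma^{-(n-1)})$ and $N=\Theta(\gamma^{-n})$: exactly one dimension can be saved for safety controllers, and none for reachability controllers.
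\end{abstract}

\section{Introduction}
\subsection{Background and motivation}

\IEEEPARstart{C}{ontrollers} that provably enforce linear temporal logic (LTL) specifications on nonlinear systems are usually computed by discretizing the state space \cite{Reissig}. Discretization loses some solutions, and robust completeness \cite{Liu17,LiLiu21} says which ones may be lost. The method must be sound for the true disturbance set $D$, and it must succeed wherever the specification can be met with $D$ enlarged by a tolerance $\gamma$.

Li, Sun, and Liu \cite{LSL} obtain this guarantee for deterministic B\"uchi automata (DBA) by running two nested fixed-point loops on adaptively subdivided boxes. Their Theorem~1 treats $D=\{0\}$, and their Remark~4 treats a cube $D$. The main advantage of their method is memory. Its worst-case analysis \cite[Sec.~VI-A]{LSL} nevertheless falls back on the uniform grid. For a fixed Lipschitz constant and an automaton with state set $Q$, it allows $O(|Q|\gamma^{-n})$ stored cells and as many passes of each loop. This suggests a first question: \emph{how much memory can a specification-guided method be guaranteed to save over the grid?} The same authors observe that the exact iteration need not produce the winning set \cite[Rem.~3]{LSL}, which suggests a second: \emph{how many passes does a tolerance $\gamma$ really require?}

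Other methods that avoid storing transitions have memory bounds in terms of the number of grid cells \cite{Borri,Maco}. For reachable sets of differential inclusions, Rieger \cite{Rieger} reduces the cost by tracking only the boundary, an idea close to our saving of one dimension. Lower bounds are known for the size of abstractions of autonomous systems \cite{DG} and for sampling-based reachability \cite{LTSM}, but they concern the approximation of trajectories or reachable sets. The margin of a given symbolic controller is computed in \cite{AitSi}. On continuous spaces, fixed-point iterations may be transfinite \cite{Platzer}, and finite convergence is sometimes taken as an assumption \cite{Nazeri}. We know of no published matching bounds for either question.

\subsection{Main contributions}

Cut the enlarged disturbance set with a hyperplane that supports $D$. Let $V$ be the volume cut off, and let $w$ be the width of the enlarged set across the hyperplane. Maximizing over hyperplanes, put
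\[
N=\max\frac1V,\qquad M=\max\frac{\gamma}{wV}.
\]
For $n\ge2$ and every sufficiently small compact convex $D$, these two numbers answer both questions. All constants depend only on $n$.

\subsubsection{Lower bounds}
Theorem~\ref{thm:lower} constructs systems with Lipschitz constant $18$ and finite input sets on which the inner or the outer loop needs $\Omega(N)$ passes. Even if the model can be evaluated at the current state, winning sets and invariance controllers need $\Omega(M)$ bits. Reachability controllers with the automaton-embedded structure of \cite{LSL} need $\Omega(N)$ bits. Controllers that cannot evaluate the model need $\gamma^{-n}$ bits for every $D$ (Proposition~\ref{prop:table}).

\subsubsection{Matching upper bounds}
For arbitrary dynamics and any deterministic parity automaton, hence for full LTL, $O(|Q|N)$ passes of each loop suffice (Theorem~\ref{thm:iter}). The two description lengths are achieved up to the factor $|Q|$ and powers of $\log(1/\gamma)$ (Theorem~\ref{thm:size}). Under Lipschitz and sampling assumptions, a winning set is computed within the smaller of the two bounds (Theorem~\ref{thm:work}). We claim no improvement in total running time.

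\subsubsection{Geometric contributions}
The upper bounds follow from two facts about unions of translates of a convex body: a bound on the length of chains (Lemma~\ref{lem:chain}) and a bound on the size of approximate subcovers (Lemma~\ref{lem:cover}). The second is a nonconvex analogue of polytope approximation and $\varepsilon$-kernels \cite{Dudley,AHV,AFM}, where the exponent $(n-1)/2$ is classical. We use Macbeath regions and their comparison with caps \cite{Macbeath,BL}, a packing of half-size copies in the spirit of \cite{DanzerG}, and Kneser's inequality for parallel sets \cite{Kneser}.

\subsection{Organization and notation}

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:geo} proves the geometric lemmas. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:eval} evaluates them for common disturbance sets, and Section~\ref{sec:conc} concludes.

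\subsubsection*{Notation}
The infinity norm is $\|\cdot\|$, and $B=[-1,1]^n$. Sums of sets are Minkowski sums. A convex set $G$ has support function $h_G(\ell)=\max_{x\in G}\ell\cdot x$ and, if $0$ is an interior point, gauge $\phi_G(x)=\min\{a\ge0: x\in aG\}$. For $S\subseteq Q\times\R^n$ we write $S(q)=\{x:(q,x)\in S\}$. Constants in $O$ and $\Omega$ depend only on $n$ unless stated otherwise, and $\Ot$ also hides a factor $\log^{n+3}(1/\gamma)$. Standard facts about convex bodies are taken from \cite{Schneider}.

\section{Problem Formulation}\label{sec:prob}
\subsection{Discrete-time systems with convex disturbances}

The state space is $\X=B$ with $n\ge2$, and the input set $\U$ is nonempty and compact. Let $D\subseteq\R^n$ be nonempty, compact, and convex, of any dimension. For $\gamma>0$ and $t\in[0,1]$, put $D_t=D+t\gamma B$. The system $\sys^t$ is
\[
x'=f(x,u)+d,\qquad u\in\U,\quad d\in D_t .
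\]
Thus $\sys^0$ is the true system and $\sys^1$ has the enlarged disturbances. As in \cite{LSL}, we call $f$ $\rho$-Lipschitz if $\|f(x,u)-f(y,v)\|\le\rho(\|x-y\|+\|u-v\|)$. No regularity of $f$ is assumed unless stated.

\begin{assum}\label{as:small}
The centroid of $D$ is $0$, and $D_1\subseteq10^{-3}B$.
\end{assum}

This assumption holds throughout. Its first part is a normalization, since a translation of $D$ can be absorbed in $f$. It implies $-D\subseteq nD$. The constant $10^{-3}$ has not been optimized.

\subsection{Automata and winning sets}

A labeling $L:\X\to2^{AP}$ drives a total deterministic parity automaton through $q'=r(q,L(x))$. Priorities are given by $\pr:Q\to\{0,\dots,n_p-1\}$. A trajectory is \emph{winning} if it stays in $\X$ and the least priority seen infinitely often is even. Every LTL formula has such an automaton \cite{GTW}, and a DBA is the case $n_p=2$. A \emph{safety automaton} has one absorbing state of priority $1$, and its other states have priority $0$.

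Let $W^t\subseteq Q\times\X$ be the set of pairs from which some strategy makes all trajectories of $\sys^t$ winning. For $S\subseteq Q\times\X$, define the erosion
\[
E_t(S)=\{(q,c): c+D_t\subseteq S(q)\}.
\]
Let $\Phi(A_0,\dots,A_{n_p-1})$ be the set of $(q,x)\in Q\times\X$ for which some $u$ satisfies $(q',f(x,u))\in A_{\pr(q')}$, where $q'=r(q,L(x))$. The fixed-point formula for parity games, which is valid on infinite arenas \cite{EJ,Wal}, reads
\begin{equation}\label{eq:fp}
W^t=\nu Z_0.\,\mu Z_1.\,\nu Z_2\cdots\Phi(E_tZ_0,\dots,E_tZ_{n_p-1}).
\end{equation}
Here $\nu$ and $\mu$ denote greatest and least fixed points. For a DBA they correspond to the outer and inner loops of \cite[Alg.~2]{LSL}.

\subsection{Descriptions of winning sets and controllers}

\begin{defn}\label{def:desc}
A \emph{decoder} is an arbitrary map that may depend on all problem data except $f$. It receives a bit string $\beta$, a pair $(q,x)$, and the function $f(x,\cdot)$.
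\begin{enumerate}[(i)]
\item $\beta$ \emph{describes a winning set} if the set $W$ of pairs that the decoder accepts satisfies $W^1\subseteq W\subseteq W^0$.
\item $\beta$ \emph{describes a controller} if the decoder returns inputs that make all trajectories of $\sys^0$ from $W^1$ winning.
\end{enumerate}
\end{defn}

Such a controller keeps only the automaton state between steps, as in \cite[Def.~8]{LSL}. The definition covers trees of boxes, decision diagrams, and neural networks. It also covers controllers that test predicted successors against stored sets.

We study the \textbf{Iteration and Memory Problem}. Given $D$ and $\gamma$, determine in the worst case over systems
\begin{enumerate}[(i)]
\item how many passes of each loop in \eqref{eq:fp} are needed to obtain a set between $W^1$ and $W^0$;
\item how many bits are needed to describe a winning set or a controller.
\end{enumerate}

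\section{Characterization of Unions of Translates}\label{sec:geo}
\subsection{Two cap parameters}

\begin{defn}\label{def:NM}
For $\ell\in\R^n$ with $\|\ell\|_1=1$, let
\begin{align*}
V(\ell)&=\vol\{x\in D_1:\ell\cdot x\ge h_D(\ell)\},\\
w(\ell)&=h_D(\ell)+h_D(-\ell)+2\gamma .
\end{align*}
Define $N=\max_\ell 1/V(\ell)$ and $M=\max_\ell\gamma/(w(\ell)V(\ell))$.
\end{defn}

Given such an $\ell$, we always let $z\in D$ and $e\in B$ be points with $\ell\cdot z=h_D(\ell)$ and $\ell\cdot e=1$. The cap contains half of $z+\gamma B$, and $2\gamma\le w(\ell)\le1$. Hence
\[
\gamma N\le M\le N=O(\gamma^{-n}).
\]

The first lemma is a known comparison of caps with Macbeath regions \cite{BL}. We include a short proof, which uses the averaging argument of \cite{Stein}.

\begin{lem}\label{lem:mac}
Let $G$ be a convex body and $y\in G$. For some $\ell\ne0$,
\[
\vol\{x\in G:\ell\cdot x\ge\ell\cdot y\}\le2^n\vol(G\cap(2y-G)).
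\]
\end{lem}
\begin{IEEEproof}
Let $m(x)=\vol(G\cap(2x-G))$. By the Brunn--Minkowski inequality, $m^{1/n}$ is concave on $G$. So $\{x\in G:m(x)>m(y)\}$ is convex and omits $y$. Choose $\ell\neq0$ with $\ell\cdot x\le\ell\cdot y$ on this set, and let $C$ be the cap in the statement. Then $m\le m(y)$ almost everywhere on $C$, and
\[
\vol(C)^2=2^n\!\int_C\vol(C\cap(2x-C))\,dx\le2^n\vol(C)\,m(y).
\]
\end{IEEEproof}

For points $c,p$ and a convex body $G$, put
\[
R_G(c,p)=(c+\tfrac12G)\cap(p-\tfrac12G).
\]
A common point of $c'+\frac12G$ and $p-\frac12G$ forces $p\in c'+G$. Therefore
\begin{equation}\label{eq:disj}
p\notin c'+G\ \Longrightarrow\ R_G(c,p)\cap R_G(c',p')=\emptyset .
\end{equation}

\begin{lem}\label{lem:vol}
Let $0\le s<t\le1$, $\eta=t-s$, and $\sigma\in[0,1]$. If $p-c\in(1-\sigma)D_s$, then
\[
\vol R_{D_t}(c,p)\ge\frac{\eta^n}{8^n(n+1)}\max\Big\{\frac1N,\frac\sigma M\Big\}.
\]
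\end{lem}
\begin{IEEEproof}
Put $G=D_t$ and $y=p-c$, so that $R_G(c,p)=c+\frac12(G\cap(2y-G))$. Take $\ell$ from Lemma~\ref{lem:mac}, scaled to $\|\ell\|_1=1$. Let
\[
h=h_G(\ell),\quad a=\eta\gamma/h,\quad b=\max\{a,\sigma\}\le1,
\]
and write $C_\tau=\{x\in G:\ell\cdot x\ge(1-\tau)h\}$. We have $\ell\cdot y\le(1-\sigma)(1-a)h\le(1-b)h$. Lemma~\ref{lem:mac} thus gives $\vol R_G(c,p)\ge4^{-n}\vol C_b$.

The map $x\mapsto\eta x+(1-\eta)z+s\gamma e$ sends the cap of Definition~\ref{def:NM} into $C_a$. Hence $\vol C_b\ge\vol C_a\ge\eta^nV(\ell)$, which proves the bound involving $N$.

Next, let $z'\in G$ maximize $\ell$. The sets $\frac12(C_a+(1-ia)z')$, $0\le i\le\lfloor b/a\rfloor$, lie in $C_b$. They occupy slabs with disjoint interiors, so $\vol C_b\ge2^{-n}(b/a)\vol C_a$. Finally, $-D\subseteq nD$ gives
\[
a\le\frac{\gamma}{h_D(\ell)+\gamma}\le\frac{(n+1)\gamma}{w(\ell)} .
\]
Therefore $\vol C_b\ge2^{-n}\sigma\eta^n/((n+1)M)$.
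\end{IEEEproof}

\subsection{Chains and subcovers}

\begin{lem}\label{lem:chain}
Let $0\le s<t\le1$ with $t-s\ge0.1$.
\begin{enumerate}[(i)]
\item Suppose that a sequence of pairs $(c_i,p_i)$ satisfies $c_i+D_t\subseteq\X$, $p_i\in c_i+D_s$, and $p_i\notin c_j+D_t$ for $j<i$. Then its length is $O(N)$.
\item There is $K=O(|Q|N)$, independent of $s$ and $t$, such that every chain $S_0\subseteq\dots\subseteq S_K\subseteq Q\times\X$ has an index $i<K$ with $E_t(S_{i+1})\subseteq E_s(S_i)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(i) The sets $R_{D_t}(c_i,p_i)$ lie in $\X$ and are disjoint by \eqref{eq:disj}. Each has volume $\Omega(1/N)$ by Lemma~\ref{lem:vol}.

(ii) If the inclusion fails at $i$, choose $q_i,c_i,p_i$ with $c_i+D_t\subseteq S_{i+1}(q_i)$ and $p_i\in(c_i+D_s)\setminus S_i(q_i)$. The pairs with a common value of $q_i$ satisfy (i). So the inclusion fails $O(|Q|N)$ times.
\end{IEEEproof}

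A single union needs fewer translates than a chain, because the regions $R_G(c,p)$ can be confined to thin shells.

\begin{lem}\label{lem:cover}
Let $0<s<t\le1$ with $t-s\ge0.1$. Let $A$ be finite with $A+D_t\subseteq\X$. There is a rule assigning to each $p\in A+D_s$ a center $c(p)\in A$ with $p\in c(p)+D_t$, with the following property. Start from $C=\emptyset$, and repeatedly add $c(p)$ to $C$ for any $p\in(A+D_s)\setminus(C+D_t)$. Then at most $O(M\log^{n+2}(1/\gamma))$ additions are possible.
\end{lem}
\begin{IEEEproof}
Let $J=O(\log(1/\gamma))$ be the least positive integer with $2^J\ge20(J+1)/\gamma$. Put $\eta=(t-s)/(J+1)$ and $G_j=D_{s+j\eta}$ for $0\le j\le J+1$. Define
\[
\sigma_j(p)=1-\min_{c\in A}\phi_{G_j}(p-c).
\]
This is nondecreasing in $j$ and at most $1$. Since $G_1\supseteq(1+\eta\gamma)G_0$, we have $\sigma_1(p)\ge\eta\gamma/2\ge2^{-J}$. Hence some $j\in\{1,\dots,J\}$ satisfies $\sigma_{j+1}(p)\le2\sigma_j(p)$. Take the first such $j$, and let $c(p)$ attain the minimum in $\sigma_j(p)$. Then $p\in c(p)+D_t$.

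Give $p$ the class $(j,\theta)$, where $\theta$ is the power of two with $\theta/2<\sigma_j(p)\le\theta$. There are at most $J(J+1)$ classes. Fix one, and put $G=G_{j+1}$. The regions $R_G(c(p),p)$ of the additions in this class are disjoint by \eqref{eq:disj}. They lie in $A+\frac12G\subseteq\X$, and each has volume $\Omega(\theta\eta^n/M)$ by Lemma~\ref{lem:vol}.

\textbf{Claim}: Their total volume is at most $6n\theta\vol\X$.

This is clear if $\theta\ge1/6$. Otherwise put $\lambda=\frac12-3\theta>0$. For all $c\in A$ we have $\phi_G(p-c)\ge1-2\theta$, so the regions avoid $A+\lambda G$. It remains to use Kneser's inequality
\[
\vol(A+\lambda G)\ge(2\lambda)^n\vol(A+\tfrac12G).
\]
To verify it, order $A$ and assign each $x$ to the first $c\in A$ minimizing $\phi_G(x-c)$. By the triangle inequality, the cell of $c$ is star-shaped about $c$. Shrinking its intersection with $A+\frac12G$ by the factor $2\lambda$ about $c$ therefore gives a subset of the same cell that lies in $A+\lambda G$. Summing over cells proves the inequality. The claim follows from $(2\lambda)^n\ge1-6n\theta$.

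Each class thus has $O(M\eta^{-n})=O(MJ^n)$ additions.
\end{IEEEproof}

\section{Upper Bounds for Full LTL}\label{sec:upper}
\subsection{Truncated fixed-point iteration}

Let $K$ be as in Lemma~\ref{lem:chain}, or any larger integer. Let $\widehat W^t$ be the result of \eqref{eq:fp} when every loop makes exactly $K$ passes, starting from $\emptyset$ for $\mu$ and from $Q\times\X$ for $\nu$.

\begin{thm}\label{thm:iter}
For arbitrary $f$ and $0\le s<t\le1$ with $t-s\ge0.1$, we have $W^t\subseteq\widehat W^s$ and $\widehat W^t\subseteq W^s$. In particular, $O(|Q|N)$ passes of each loop give $W^1\subseteq\widehat W^{1/2}\subseteq W^0$.
\end{thm}
\begin{IEEEproof}
Let $\Psi$ be a monotone map from subsets of $Q\times\R^n$ to subsets of $Q\times\X$. For either type of loop, write $\fix_t\Psi$ for the fixed point of $\Psi\circ E_t$ and $\iter_t\Psi$ for the $K$th iterate. We show that
\begin{equation}\label{eq:one}
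\fix_t\Psi\subseteq\iter_s\Psi,\qquad\iter_t\Psi\subseteq\fix_s\Psi .
\end{equation}

For a least fixed point, the second inclusion follows from monotonicity. For the first, let $S_i$ be the increasing iterates of $\Psi\circ E_s$. Lemma~\ref{lem:chain} gives $i<K$ with $\Psi(E_tS_{i+1})\subseteq\Psi(E_sS_i)=S_{i+1}$. By the Knaster--Tarski theorem, $\fix_t\Psi\subseteq S_{i+1}\subseteq S_K$.

For a greatest fixed point, the first inclusion follows from monotonicity. For the second, let $S_i$ be the decreasing iterates of $\Psi\circ E_t$. Lemma~\ref{lem:chain}, applied to the reversed chain, gives $i<K$ with $E_tS_i\subseteq E_sS_{i+1}$. Then $S_{i+1}\subseteq\Psi(E_sS_{i+1})$, so $S_K\subseteq S_{i+1}\subseteq\fix_s\Psi$.

Now proceed from the innermost loop outward. Let $F^t$ and $\widehat F^t$ be the exact and truncated results of the loops already treated. They are monotone functions of the remaining arguments $A_i$ of $\Phi$, and initially both equal $\Phi$. If $F^t\subseteq\widehat F^s$ and $\widehat F^t\subseteq F^s$ pointwise, then \eqref{eq:one} gives
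\begin{gather*}
\fix_tF^t\subseteq\iter_sF^t\subseteq\iter_s\widehat F^s,\\
\iter_t\widehat F^t\subseteq\fix_s\widehat F^t\subseteq\fix_sF^s .
\end{gather*}
This completes the induction.
\end{IEEEproof}

\subsection{Short descriptions}

Let $\Lambda=(\gamma/10)\Z^n$, and let $[x]$ be a nearest point of $\Lambda$ to $x$, so that $\|x-[x]\|\le\gamma/20$. A point of $\Lambda\cap\X$ takes $O(\log(1/\gamma))$ bits.

We use the following form of the progress-measure theorem \cite{Jur}. In a finite parity game, the controller's winning vertices can be assigned tuples $\xi(v)$ of nonnegative integers, indexed by the priorities, as follows. Call an edge $v\to v'$ \emph{good} if $v'$ is winning and $\xi(v')\le\xi(v)$ lexicographically on the coordinates $0,\dots,\pr(v)$, strictly when $\pr(v)$ is odd. Then each winning controller vertex has a good edge, and all edges from winning opponent vertices are good.

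\begin{thm}\label{thm:size}
There are decoders such that, for arbitrary $f$,
\begin{enumerate}[(i)]
\item $\Ot(|Q|M)$ bits describe a winning set;
\item $\Ot(|Q|M)$ bits describe a controller if the automaton is a safety automaton;
\item $O(|Q|N\log(1/\gamma))$ bits describe a controller for any parity automaton.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i), (ii) Let $A(q)=\{c\in\Lambda:c+D_{0.9}\subseteq W^1(q)\}$. Lemma~\ref{lem:cover} gives $C(q)\subseteq A(q)$ with
\[
A(q)+D_{0.1}\subseteq S(q):=C(q)+D_{0.9}\subseteq W^1(q).
\]
Store the sets $C(q)$. Call $u$ \emph{admissible} at $(q,x)$ if $f(x,u)+D\subseteq S(q')$.

At every pair of $W^1$, some $u$ satisfies $f(x,u)+D_1\subseteq W^1(q')$. Then $[f(x,u)]\in A(q')$, so $u$ is admissible. Conversely, an admissible input takes $\sys^0$ into $W^1\subseteq W^0$. The pairs that have an admissible input therefore form a set between $W^1$ and $W^0$, which proves (i). Always using admissible inputs keeps the trajectory in $W^1$. For a safety automaton this is winning, which proves (ii).

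(iii) Consider the following game. The controller owns the pairs $(q,x)\in Q\times\X$, with priority $\pr(q)$. The opponent owns vertices $\langle q,c\rangle$ with $c\in\Lambda$ and $c+D_{0.9}\subseteq\X$, with priority $2n_p$. The controller moves from $(q,x)$ to a vertex $\langle q',[f(x,u)]\rangle$, and loses if there is none. The opponent moves from $\langle q,c\rangle$ to any $(q,x)$ with $x\in c+D_{0.9}$.

Plays are trajectories of $\sys^1$, so the controller wins from $W^1$. The game becomes finite when we identify controller vertices that have the same $q$, predecessors, and successors. It therefore has a progress measure $\xi$.

For each $q$, scan the winning vertices $\langle q,c\rangle$ in nondecreasing order of $\xi$. Append $c$ to an ordered list $C(q)$ unless $c+D_{0.1}$ is already contained in $C(q)+D_{0.9}$. By Lemma~\ref{lem:chain}(i), each list has length $O(N)$. Store these lists. At $(q,x)$, the decoder chooses $u$ so that $f(x,u)+D$ is covered by the translates $c+D_{0.9}$ from as short a prefix of $C(q')$ as possible.

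Suppose that $(q,x)$ is winning in the game, with a good edge to $v=\langle q',[f(x,u^*)]\rangle$. By construction, $f(x,u^*)+D$ is covered by a prefix whose entries all have measure at most $\xi(v)$. The decoder's prefix is no longer. So the next state satisfies $x'\in c+D_{0.9}$ for such an entry $c$. Hence $(q',x')$ is winning and
\[
\xi(q',x')\le\xi\langle q',c\rangle\le\xi(v).
\]
Each closed-loop step thus does not increase $\xi$ on the coordinates $0,\dots,\pr(q)$, and decreases it there if $\pr(q)$ is odd. If the least priority seen infinitely often were odd, the corresponding truncation of $\xi$ would eventually never increase and would decrease infinitely often. This is impossible.
\end{IEEEproof}

\subsection{Computing winning sets in small memory}

\begin{assum}\label{as:lip}
The map $f$ is $\rho$-Lipschitz. For $\varepsilon=\gamma/(40\max\{1,\rho\})$, finite sets of sample states in $\X$ and sample inputs in $\U$ are given. Every input is within $\varepsilon$ of a sample input, and every state is within $\varepsilon$ of a sample state with the same label. Subroutines enumerate the samples and evaluate $f$, $L$, the automaton, and the gauges of the sets $D_t$, $t>0$.
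\end{assum}

For labels defined by finitely many boxes, a grid adapted to their faces provides the sample states.

\begin{thm}\label{thm:work}
Under Assumption~\ref{as:lip}, a description of a winning set can be computed with $\Ot(n_p|Q|M)$ bits of working memory, plus $O(1)$ registers for real numbers and sample indices.
\end{thm}
\begin{IEEEproof}
Run the truncated iteration, representing each variable $Z_i$ by a list $C_i\subseteq Q\times\Lambda$. For a list $C$, let $H(C)$ be the set of $(q,c)\in Q\times\Lambda$ with
\[
\Lambda\cap(c+D_{0.5})\subseteq C(q)+D_{0.6}.
\]
In place of an evaluation of $\Phi$, use the set $P$ of $(q,x)\in Q\times\X$ such that $(q',[f(x,u)])\in H(C_{\pr(q')})$ for some sample input $u$. For initializations, use $P=\emptyset$ or $P=Q\times\X$.

To convert $P$ into a list, let $A$ be the set of $(q,c)\in Q\times\Lambda$ such that $c+D_{0.7}\subseteq\X$ and all sample states in $c+D_{0.7}$ belong to $P(q)$. For each $q$, scan the points of $\Lambda\cap(A(q)+D_{0.5})$ and apply the rule of Lemma~\ref{lem:cover} with $s=0.5$ and $t=0.6$. This gives a list $C\subseteq A\subseteq H(C)$ of $\Ot(|Q|M)$ bits.

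The sets $H(C_i)$, $P$, and $A$ are never stored. Membership in them, and the minima in Lemma~\ref{lem:cover}, are recomputed by a bounded number of nested scans. We keep at most $n_p+1$ lists and $n_p$ loop counters, which gives the memory bound.

For correctness, let $Z_i^-$ and $Z_i^+$ be the values of $Z_i$ at the same moment of the truncated iterations for $t=0.8$ and $t=0.3$. We prove by induction that
\begin{equation}\label{eq:inv}
(Q\times\Lambda)\cap E_{0.7}(Z_i^-)\subseteq H(C_i)\subseteq E_{0.4}(Z_i^+).
\end{equation}
Let $P^-$ and $P^+$ be the next values produced in these two runs. Sampling and rounding together change $f$ by at most $\gamma/10$. So \eqref{eq:inv} implies the following two facts, which are trivial for initializations.
\begin{enumerate}[(a)]
\item $P^-\subseteq P$.
\item If $(q,\tilde x)\in P$, $x\in\X$, $\|x-\tilde x\|\le\varepsilon$, and $L(x)=L(\tilde x)$, then $(q,x)\in P^+$.
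\end{enumerate}
By (a), $(Q\times\Lambda)\cap E_{0.7}(P^-)\subseteq A\subseteq H(C)$. Now let $(q,c)\in H(C)$ and $x\in c+D_{0.4}$. Then $[x]\in c+D_{0.5}$, so $x\in c'+D_{0.65}\subseteq\X$ for some $c'\in A(q)$. A sample state for $x$ lies in $c'+D_{0.7}$, hence in $P(q)$. By (b), $x\in P^+(q)$. This proves \eqref{eq:inv} for the new list.

The last set $P$ satisfies $\widehat W^{0.8}\subseteq P\subseteq\widehat W^{0.3}$ by (a) and (b). Theorem~\ref{thm:iter} gives $W^1\subseteq P\subseteq W^0$. The lists defining $P$ are the required description.
\end{IEEEproof}

\section{The Bounds Are Attained by Lipschitz Systems}\label{sec:lower}
\subsection{Embedding a layered graph}

Fix $\ell$ with $\|\ell\|_1=1$, and take $z$ and $e$ as before. Define the height and the projection
\[
\hgt(x)=\ell\cdot x/\gamma,\qquad\pi x=x-(\ell\cdot x)e\in\ell^\perp .
\]
Note that $\|\pi x\|\le2\|x\|$. Put $G=D_1-z$, $C=\{g\in G:\hgt(g)\ge0\}$, and $P=\pi C$. Then $\vol C=V(\ell)$ and $\gamma B\cap\ell^\perp\subseteq P\subseteq0.004B$. Let $|\cdot|_*$ be the norm on $\ell^\perp$ with unit ball $P-P$. It satisfies
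\begin{equation}\label{eq:norm}
125\|y\|\le|y|_*\le\|y\|/\gamma .
\end{equation}

In these coordinates, every disturbance set lies in the same cone:
\begin{equation}\label{eq:cone}
\hgt(g)+|\pi g|_*\le2\qquad(g\in G).
\end{equation}
Indeed, both terms are at most $1$ if $g\in C$. If $\hgt(g)=-k<0$, then $\gamma e+(g-\gamma e)/(1+k)\in C$, so $|\pi g|_*\le1+k$.

\begin{lem}\label{lem:cols}
There is an integer $m\ge1$ with $m=\Omega(\gamma/V(\ell))$ such that $\ell^\perp\cap\frac15B$ contains $4m$ points at mutual $|\cdot|_*$-distance at least $8$.
\end{lem}
\begin{IEEEproof}
Normalize the Lebesgue measure $\lambda$ on $\ell^\perp$ by $\lambda(S)=\vol(S+[0,e])$. The cap $C$ contains $\frac12(C+[0,\gamma e])$, so $\lambda(P)\le2^nV(\ell)/\gamma$. The Rogers--Shephard inequality gives $\lambda(P-P)\le4^n\lambda(P)$. Since $\frac1{10}B\subseteq\pi(\frac1{10}B)+[-\frac e{10},\frac e{10}]$, we also have $\lambda(\pi(\frac1{10}B))\ge5^{1-n}$.

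Let $Y$ be a largest $8$-separated subset of $\pi(\frac1{10}B)\subseteq\frac15B$. The balls of radius $8$ about its points cover $\pi(\frac1{10}B)$, so $|Y|=\Omega(\gamma/V(\ell))$. Moreover, $\ell^\perp\cap\frac1{10}B$ contains four collinear points with spacing $1/15$, so $|Y|\ge4$ by \eqref{eq:norm}. Take $m=\lfloor|Y|/4\rfloor$.
\end{IEEEproof}

Let $\U$ be a subset of these points, called \emph{columns}, and let $I$ be a nonempty set of nonnegative integers, called \emph{levels}. For $y\in\U$ and $j\in\Z$, write $(y,j)$ for the point $y+4j\gamma e$. It is a \emph{node} if $j\in I$.

A \emph{step function} assigns $\Delta(v,u)\in\{-1,0,1\}$ to each node $v=(y,j)$ and column $u$. We require that if the value $-1$ occurs for a pair of columns $y,u$, then it occurs for that pair at every level. The step function defines the graph with edges $(y,j)\to(u,j+\Delta(v,u))$. We realize this graph by
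\begin{align}
g_v(x)&=\max\{0,\ \hgt(x-v)+|\pi(x-v)|_*-2\},\nonumber\\
\psi(x,u)&=\min_{\text{nodes }v=(y,j)}\big[4(j+\Delta(v,u))+6g_v(x)\big],\label{eq:psi}\\
f(x,u)&=u+\gamma\psi(x,u)e-z .\nonumber
\end{align}
We say that $x$ is \emph{under} a point $v$ if $g_v(x)=0$.

\begin{lem}\label{lem:embed}
The map $f$ is $18$-Lipschitz. For a node $v=(y,j)$ and a column $u$, put $v'=(u,j+\Delta(v,u))$. Then:
\begin{enumerate}[(i)]
\item $f(v,u)+z=v'$.
\item If $x$ is under $v$, then $\psi(x,u)\le\hgt(v')$, and every point of $f(x,u)+D_1$ is under $v'$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
By \eqref{eq:norm}, each $\gamma g_v$ is $3$-Lipschitz, so $f$ is $18$-Lipschitz in $x$. Changing $u$ changes $\gamma\psi$ by at most $8\gamma$, and distinct columns are at least $8\gamma$ apart. So $f$ is $2$-Lipschitz in $u$.

(i) At $x=v$, the term of $v$ in \eqref{eq:psi} equals $4(j+\Delta(v,u))\le4(j+1)$. Consider the term of another node $\bar v=(\bar y,i)$.
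\begin{itemize}
\item If $i\ge j+2$, it is at least $4(j+1)$.
\item If $i=j-k$ with $k\ge1$, then $g_{\bar v}(v)\ge4k-2$. The term is at least $4j+20k-16\ge4(j+1)$.
\item If $i\in\{j,j+1\}$ and $\bar y\ne y$, then $g_{\bar v}(v)\ge2$. The term is at least $4(j+2)$.
\item If $i=j+1$ and $\bar y=y$, the term is at least $4(j+1)$ unless $\Delta(\bar v,u)=-1$. In that case it is at least $4j$, and $\Delta(v,u)=-1$ as well.
\end{itemize}
Hence the minimum is attained at $v$.

(ii) The term of $v$ gives the bound on $\psi$. A successor has the form $u+\gamma\psi(x,u)e+g$ with $g\in G$, so it is under $v'$ by \eqref{eq:cone}.
\end{IEEEproof}

By (i), the constant disturbance $z\in D$ forces a trajectory at a node to follow an edge of the graph. By (ii), a controller for $\sys^1$ can stay under any path of the graph. A description that is sound for $\sys^0$ and complete for $\sys^1$ must therefore be correct about the graph.

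\subsection{Lower bounds}

The specifications $\lozenge b$ and $\Box\neg o$ are represented by their two-state DBA, with initial state $q_0$.

\begin{thm}\label{thm:lower}
For every $D$ and $\gamma$ satisfying Assumption~\ref{as:small}, the following hold within the class of $18$-Lipschitz systems with finite input sets.
\begin{enumerate}[(i)]
\item For $\lozenge b$, some system has a state in $W^1(q_0)$ from which no strategy for $\sys^0$ can force $b$ in fewer than $\Omega(N)$ steps.
\item For $\Box\neg o$, some system has a state outside $W^0(q_0)$ from which a strategy for $\sys^1$ stays in $\X$ and avoids $o$ for $\Omega(N)$ steps.
\item For $\lozenge b$, there is a family of systems with common $\U$ and $L$ on which every decoder needs $\Omega(N)$ bits, in the worst case, to describe a controller.
\item For $\Box\neg o$, there is such a family on which every decoder needs $\Omega(M)$ bits, in the worst case, to describe a controller. The same holds for describing a winning set.
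\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $T=\lfloor1/(40\gamma)\rfloor\ge1/(80\gamma)$. The strategies for $\sys^1$ used below keep $-4\le\psi\le4T$. Their trajectories then have norm at most $\frac15+\frac1{10}+0.002$, so they stay in $\X$.

For (i)--(iii), choose $\ell$ attaining $N$, so that $mT=\Omega(N)$. Use all levels $j\ge0$ and $3m+1$ columns, named $a_0,\dots,a_m$ and $b_k^0,b_k^1$ for $1\le k\le m$. Choose arbitrary bits $\omega_{kj}$ for $1\le k\le m$ and $1\le j\le T$, and set $\omega_{kj}=0$ on the other levels. At level $j$, give step $0$ to the moves
\[
a_k\to b_k^0,\qquad a_k\to b_k^1,\qquad b_k^{\omega_{kj}}\to a_{k-1}.
\]
The step of $a_0\to a_m$ is specified below, and all other moves have step $+1$. The \emph{main path} crosses each level through $a_m,b_m^{\omega_{mj}},a_{m-1},\dots,a_0$, and then moves to column $a_m$.

(i) Give $a_0\to a_m$ step $-1$, and let $b$ hold where $\hgt\le2$. Start at $(a_m,T)$. A controller for $\sys^1$ can stay under the main path. When the path reaches level $0$, the label $b$ holds. The controller can then repeat level $0$ forever, because a point under $(a_m,-1)$ is also under $(a_m,0)$. Hence $(a_m,T)\in W^1(q_0)$.

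Now let $d\equiv z$. Give $(a_k,j)$ rank $(2m+1)j+2k$, and give $(b_k^0,j)$ and $(b_k^1,j)$ rank one less. No edge lowers the rank by more than one. Among nodes, $b$ holds only at level $0$. So reaching $b$ takes at least $(2m+1)T$ steps.

(ii) Give $a_0\to a_m$ step $+1$, let $o$ hold where $\hgt>4T+2$, and start at $(a_m,0)$. No step is negative, and the edges of step $0$ form no cycle. Under $d\equiv z$, every trajectory therefore reaches level $T+1$, where $o$ holds. On the other hand, staying under the main path avoids $o$ in $\sys^1$ for at least $(2m+1)T$ steps.

(iii) Use the systems of (i). Suppose that $\beta$ describes a controller for the system with bits $\omega$, and run it from $(a_m,T)$ with $d\equiv z$. The trajectory reaches level $0$, so it visits every $(a_{k-1},j)$ with $1\le k\le m$ and $1\le j\le T$.

By the rank argument, the first such visit precedes every visit to level $j-1$. It therefore comes from $(b_k^{\omega_{kj}},j)$, which in turn was entered from $(a_k,j)$. Thus the decoder returns the input $b_k^{\omega_{kj}}$ at the state $(a_k,j)$ with automaton state $q_0$.

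By Lemma~\ref{lem:embed}(i), the function $f((a_k,j),\cdot)$ does not depend on $\omega$. Hence $\beta$ determines $\omega$. There are $2^{mT}$ choices of $\omega$, so one of them requires at least $mT$ bits.

(iv) Choose $\ell$ attaining $M$, and let $p=\lceil w(\ell)/\gamma\rceil\ge2$. Use the levels $I=p\Z\cap[0,T]$. Then $|I|\ge T/p=\Omega(1/w(\ell))$, so $m|I|=\Omega(M)$. Let $o$ hold where $4j+3\le\hgt\le4j+5$ for some $j\in I$.

Use $4m$ columns $a_k,a'_k,b_k^0,b_k^1$ and arbitrary bits $\omega_{kj}$, for $1\le k\le m$ and $j\in I$. At level $j$, give step $0$ to
\[
a_k\to b_k^0,\quad a_k\to b_k^1,\quad a_k'\to b_k^1,\quad b_k^{\omega_{kj}}\to b_k^{\omega_{kj}},
\]
and step $+1$ to all other moves.

We claim that a path of step-$0$ edges at level $j$ can be followed safely in $\sys^1$. Suppose that $x$ is under the current node and $\hgt(x)\ge4j-p$. In \eqref{eq:psi}, the term of a node at level $j-i$, with $i\ge p$, is at least
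\[
4(j-i)+6(4i-p-2)\ge4j .
\]
The terms of nodes at levels $j$ and above are also at least $4j$. With Lemma~\ref{lem:embed}(ii), this gives $\psi=4j$ for the next input on the path. Heights in $G$ lie in $[1-p,1]$, so the next state has height in $[4j-p+1,4j+1]$. Since $p\ge2$, this interval misses the slabs labeled $o$. The next state is under the next node, and the claim follows by induction.

Under $d\equiv z$, any move of step $+1$ loses. Consequently:
\begin{itemize}
\item $(a_k,j)\in W^1(q_0)$, and the only input that can win $\sys^0$ from this state is $b_k^{\omega_{kj}}$;
\item $(a'_k,j)\in W^1(q_0)$ if $\omega_{kj}=1$, and $(a'_k,j)\notin W^0(q_0)$ if $\omega_{kj}=0$.
\end{itemize}
At these states, $f(x,\cdot)$ does not depend on $\omega$. A description of a controller or of a winning set therefore determines all $m|I|$ bits.
\end{IEEEproof}

\begin{rem}
Parts (i) and (ii) apply to \cite[Alg.~2]{LSL} with any predecessor operator that lies between those of $\sys^1$ and $\sys^0$. After $i$ inner passes, the set stored for $q_0$ in (i) contains only states from which $b$ can be forced within $i$ steps of $\sys^0$. After $i$ outer passes, the set in (ii) still contains every state from which $\sys^1$ can be kept safe for $i$ steps. Part (iv) bounds the memory of any method that holds its result in memory. It also applies to controllers with unlimited run-time memory, since the first input already reveals $\omega_{kj}$.
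\end{rem}

The controllers of \cite{LSL} look up their inputs without evaluating $f$. In that format, no disturbance set permits a better exponent.

\begin{prop}\label{prop:table}
If the decoder is not given $f(x,\cdot)$, then describing a controller for $\bigcirc b$ requires at least $\gamma^{-n}$ bits in the worst case over $2$-Lipschitz systems with two inputs.
\end{prop}
\begin{IEEEproof}
Any assignment of bits to $\gamma\Z^n\cap\X$ extends to a $\gamma^{-1}$-Lipschitz function $\chi:\X\to[0,1]$. Let $\U=\{0,1\}$ and $f(x,u)=2\gamma|u-\chi(x)|e_1$, where $e_1$ is the first unit vector. Let $b$ hold where $x_1\le h_D(e_1)+\gamma$. All trajectories stay in $\X$. At a grid point $x$, the input $\chi(x)$ wins $\sys^1$ and the other input loses $\sys^0$. So the description determines all the bits.
\end{IEEEproof}

\section{Evaluation for Common Disturbance Sets}\label{sec:eval}

In this section $D$ is fixed, $\gamma\to0$, and constants may depend on $D$. For $D=\{0\}$, both $N$ and $M$ are $\Theta(\gamma^{-n})$ by definition. For other $D$, the \emph{relative depth} of a cap of $D$ is its depth divided by the width of $D$ in the same direction.

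\begin{prop}\label{prop:exp}
Let $D$ have dimension $k\ge1$. Suppose that the least $k$-dimensional volume of a cap of relative depth $\tau$ is $\Theta(\tau^\alpha)$. Then
\[
N=\Theta(\gamma^{-(n-k+\alpha)}),\qquad M=\Theta(\gamma N).
\]
\end{prop}
\begin{IEEEproof}
A cap of relative depth $\tau$ has volume $O(\tau)$, so $\alpha\ge1$. The cap in Definition~\ref{def:NM} contains
\[
\{x\in D:\ell\cdot x\ge h_D(\ell)-\gamma/2\}+\tfrac\gamma2B .
\]
Hence $V(\ell)=\Omega(\gamma^{n-k}(\gamma/w(\ell))^\alpha)$. Since $w(\ell)\le1$, this gives $N=O(\gamma^{-(n-k+\alpha)})$ and $M=O(\gamma^{1-(n-k+\alpha)})$.

Let $F$ be the linear span of $D$. For a constant $c$, we have $D_1\subseteq(1+c\gamma)D+c\gamma(B\cap F^\perp)$. Choose $\ell\in F$ normal to a smallest cap of $D$ of relative depth $c\gamma$. Then $V(\ell)=O(\gamma^{n-k+\alpha})$. Together with $M\ge\gamma N$, this gives the lower bounds.
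\end{IEEEproof}

\begin{exmp}
Every cap of relative depth $\tau$ contains a translate of $\tau D$. For a polytope, a cap at a vertex attains this order, so $\alpha=k$. For an ellipsoid, the caps of a Euclidean ball give $\alpha=(k+1)/2$.

For the ball of the $p$-norm with $1<p\le2$, we have $\alpha=1+(k-1)/p$. The cap at a coordinate vector gives the upper bound on the least volume. For the lower bound, let $y$ be tangent at a unit vector $z$. Then $\|z+y\|_p^p\le1+O(\|y\|^p)$. So, for a small constant $c$, the cap at $z$ contains all points $(1-t)(z+y)$ with $\tau/2\le t\le\tau$ and $\|y\|^p\le c\tau$.
\end{exmp}

\begin{table}[ht]
\centering
\caption{Optimal exponents of $1/\gamma$. The corresponding bounds in \cite{LSL} have exponent $n$.}
\label{tab:exp}
\begin{tabular}{lcc}
\toprule
Disturbance set $D$ & $N$ & $M$\\
\midrule
Point & $n$ & $n$\\
Polytope of dimension $k\ge1$ & $n$ & $n-1$\\
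Ellipsoid of dimension $k\ge1$ & $n-\frac{k-1}2$ & $n-\frac{k+1}2$\\
$p$-norm ball in $\R^n$, $1<p\le2$ & $1+\frac{n-1}p$ & $\frac{n-1}p$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:exp} collects the results. In the nominal setting of \cite[Thm.~1]{LSL}, none of the exponents can be improved. With the fixed cube of \cite[Rem.~4]{LSL}, the memory exponent for winning sets and safety controllers drops to exactly $n-1$. The exponents for passes and for reachability controllers remain $n$. A disturbance confined to a line segment gives the same exponents as a full cube.

\section{Conclusion}\label{sec:conc}

For small convex additive disturbances and automata of fixed size, two cap parameters describe how far the worst-case bounds of specification-guided synthesis can be improved. The parameter $N$ gives the number of passes per loop up to a constant. When the model can be evaluated at the current state, $M$ gives the size of winning sets and safety controllers, and $N$ gives the size of general automaton-embedded controllers, both up to polylogarithmic factors.

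The lower-bound systems depend on $D$ and $\gamma$, are only Lipschitz, and have input sets that grow as $\gamma\to0$. Better bounds may hold for uniformly smooth dynamics or a bounded number of inputs. We also leave open nonconvex disturbance sets, and whether a little additional run-time memory reduces the size of reachability controllers from $N$ to $M$.

\end{document}
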